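# Sample compression bounds with self-normalized priors at one nat per example

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk bound of Laviolette, Marchand, Shah and Shanian charges about $\ln\binom md$ nats for a compression set of $d$ among $m$ training examples, because its prior on compression sets cannot look at the data. We remove this restriction. Each compression set may be weighted by an arbitrary function of its examples, and the weights may be normalized on the training set itself. The binomial tail inversion bound remains valid for this prior, simultaneously for all compression sets and messages, at an additional cost of at most $d+\sqrt{2d\ln(2/\delta)}+\ln 2$ nats. In particular, $\binom md$ can be replaced by the *observed* number of compression sets that pass any test fixed in advance. The learner need not be stable or consistent, and the original theorem is recovered exactly for data-independent weights. We prove that the cost of one nat per example is optimal, as is the order of the square root term. We also give a PAC-Bayes version and applications to the set covering machine.

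**Keywords** Sample compression · Risk bounds · Data-dependent priors · Binomial tail inversion · Set covering machine

## 1 Introduction

In the sample compression framework (Littlestone and Warmuth 1986; Floyd and Warmuth 1995), a classifier is described by a few training examples and a message, and the remaining examples serve to test it. Theorem 1 of Laviolette et al. (2010) turns this idea into a bound for every reconstruction function. It combines the exact binomial test with two priors, one on compression sets and one on messages. The same structure underlies the recent extension to real-valued losses by Bazinet et al. (2025).

The two priors are not treated alike. The prior on messages may depend on the compression examples, but the prior on compression sets sees only their indices. Indices carry no information about an i.i.d. sample. A compression set of size $d$ therefore costs about $\ln\binom md$ nats even when the sample contains only a handful of plausible candidates. This leads to the following question. *What does it cost to choose the prior on compression sets according to their content?*

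Earlier work answers this question in special cases. Hussain et al. (2007) obtain compression bounds that depend on the observed fraction of positive examples. They also show that a previous bound of this type was incorrect, so observed counts cannot simply be substituted into a union bound. More general data-dependent priors have been obtained from ghost sample conditions (Shawe-Taylor et al. 1998), from differential privacy (Dziugaite and Roy 2018), and from compression itself at a cost of order $d\ln m$ (Grünwald et al. 2021).

The sharpest compression bounds assume that the learner is *stable*, meaning that its output survives the removal of examples outside the compression set. The term $\ln\binom md$ then becomes $O(d)$ (Bousquet et al. 2020; Hanneke and Kontorovich 2021). For sharp forms, see Campi and Garatti (2023), Berger (2025) and Garatti and Campi (2026). Closest to our setting, da Cunha et al. (2025) treat stable *randomized* schemes, which include drawing a compression set with probability proportional to a weight. All these results certify the one classifier that the stable rule selects or draws. They do not cover a learner that searches freely among compression sets, for instance by minimizing the bound.

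We give a bound that covers such a learner, for arbitrary weights. As an illustration, fix any test on sets of $d$ examples, and let $W$ be the number of $d$-subsets of the training set that pass it. With probability at least $1-\delta$, every consistent classifier $f$ reconstructed from one of these subsets satisfies

$$R(f)\le\frac1{m-d}\left[\ln W+d+\sqrt{2d\ln\frac2\delta}+\ln\frac2\delta\right].$$

The main difficulty is to make the additional cost independent of $W$. The subsampling arguments used for stable schemes rely on the fact that deleting examples can only increase the prior of a surviving compression set. We show that this property alone forces an additional term $d\ln\ln W$. We avoid it by proving that every self-normalized prior is dominated, with high probability, by a prior that depends on the data-generating distribution and needs no normalization on the sample.

### 1.1 Organization

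Section 2 states the generic bound and derives it from a domination lemma, which is proved in Sect. 3. Section 4 treats the larger class of monotone priors. Section 5 applies both bounds to the set covering machine, and Sect. 6 gives the PAC-Bayes version. Lower bounds and comparisons appear in Sect. 7, and Sect. 8 lists what remains open.

## 2 A generic risk bound for self-normalized priors

The training set $S=(\mathbf Z_1,\dots,\mathbf Z_m)$ consists of independent examples drawn from a distribution $D$ on $\mathcal X\times\mathcal Y$. The risk of a classifier is $R(f)=\Pr_{(\mathbf x,y)\sim D}(f(\mathbf x)\ne y)$. Let $\mathcal I$ be the family of subsets of $[m]=\{1,\dots,m\}$. For $\mathbf i\in\mathcal I$, write $\mathbf Z_{\mathbf i}$ for the corresponding subsequence and $\bar{\mathbf i}=[m]\setminus\mathbf i$. All functions are assumed measurable.

A reconstruction function maps a compression set $\mathbf z_{\mathbf i}$ and a message $\sigma\in\mathcal M(\mathbf z_{\mathbf i})$ to a classifier $\mathcal R(\sigma,\mathbf z_{\mathbf i})$. We call $(\mathbf i,\sigma)$ a *description*. Except in Sect. 6, messages belong to a fixed countable set. Their prior satisfies $\sum_\sigma P_{\mathcal M(\mathbf z_{\mathbf i})}(\sigma)\le1$ for every $\mathbf z_{\mathbf i}$.

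As in Langford (2005), let

$$\mathrm{Bin}(k,n,u)=\sum_{j=0}^k\binom nju^j(1-u)^{n-j},\qquad \overline{\mathrm{Bin}}(k,n,\tau)=\sup\{u\in[0,1]:\mathrm{Bin}(k,n,u)\ge\tau\}.$$

For a given description, $k$ always denotes the number of errors of $\mathcal R(\sigma,\mathbf Z_{\mathbf i})$ on $\mathbf Z_{\bar{\mathbf i}}$. Put $p(\mathbf i,\sigma)=\mathrm{Bin}\big(k,m-|\mathbf i|,R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\big)$. Given $\mathbf Z_{\mathbf i}$, the variable $k$ is binomial, so

$$\mathbf P\{p(\mathbf i,\sigma)<\tau\mid\mathbf Z_{\mathbf i}\}\le\tau\qquad\forall\tau\ge0.\tag{1}$$

Since $\mathrm{Bin}$ is continuous and nonincreasing in $u$, we also have, for $\tau\in[0,1]$,

$$R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\le\overline{\mathrm{Bin}}(k,m-|\mathbf i|,\tau)\iff p(\mathbf i,\sigma)\ge\tau.\tag{2}$$

**Definition 1** A *weight system* is a family of functions $w_{\mathbf i}(\mathbf z_{\mathbf i})\in[0,\infty)$, $\mathbf i\in\mathcal I$, chosen before $S$ is observed. Its *self-normalized prior* is

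$$P_S(\mathbf i)=\frac{w_{\mathbf i}(\mathbf Z_{\mathbf i})}{W(S)},\qquad W(S)=\sum_{\mathbf j\in\mathcal I}w_{\mathbf j}(\mathbf Z_{\mathbf j}).$$

The weight $w_{\mathbf i}$ has *degree at most* $a_{\mathbf i}$ if it is a sum of nonnegative functions $w_{\mathbf i,\mathbf j}(\mathbf z_{\mathbf j})$ over the sets $\mathbf j\subseteq\mathbf i$ with $|\mathbf j|\le a_{\mathbf i}$.

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. One can always take $a_{\mathbf i}=|\mathbf i|$, and data-independent priors have degree zero. The weights need not be bounded or integrable.

The following lemma is proved in Sect. 3 and Appendix A.

**Lemma 1** *Let $\theta\in(0,1)$, $r=\theta/(1-\theta)$ and $\gamma=(1-\theta)^{1/\theta}$. For any $D$ and any weight system with degrees at most $(a_{\mathbf i})$, there are functions $q_{\mathbf i}(\mathbf z_{\mathbf i})\ge0$ such that*

$$\sum_{\mathbf i\in\mathcal I}\mathbf E\,q_{\mathbf i}(\mathbf Z_{\mathbf i})\le1\qquad\text{and}\qquad\mathbf E\max_{\mathbf i\in\mathcal I}\left(\frac{\gamma^{a_{\mathbf i}}P_S(\mathbf i)}{q_{\mathbf i}(\mathbf Z_{\mathbf i})}\right)^r\le1.$$

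The functions $q_{\mathbf i}$ depend on $D$, but they appear only in proofs. Note that $\gamma\to1/e$ as $\theta\to0$, which accounts for the cost of one nat per example. Define

$$\Delta_\theta(a,\delta)=\theta\left[(1-\theta)^{a+1-\theta}\,\delta\right]^{1/\theta}.$$

**Theorem 1** *For any $D$, any reconstruction function, any prior on messages, any weight system with degrees at most $(a_{\mathbf i})$, any $\theta\in(0,1)$ and any $\delta\in(0,1]$,*

$$\mathbf P\Big\{\forall\mathbf i\in\mathcal I,\ \forall\sigma\in\mathcal M(\mathbf Z_{\mathbf i}):\ R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\le\overline{\mathrm{Bin}}\big(k,\,m-|\mathbf i|,\,P_S(\mathbf i)P_{\mathcal M(\mathbf Z_{\mathbf i})}(\sigma)\Delta_\theta(a_{\mathbf i},\delta)\big)\Big\}\ge1-\delta.$$

*Proof* Let $p_{\mathbf i}\ge0$ be any random variables with $\mathbf P\{p_{\mathbf i}<\tau\mid\mathbf Z_{\mathbf i}\}\le\tau$ for all $\tau\ge0$. We show that

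$$\mathbf P\{\forall\mathbf i:\ p_{\mathbf i}\ge P_S(\mathbf i)\Delta_\theta(a_{\mathbf i},\delta)\}\ge1-\delta.\tag{3}$$

Take $q_{\mathbf i}$ from Lemma 1. Since $q_{\mathbf i}$ depends on the sample only through $\mathbf Z_{\mathbf i}$, the union bound gives

$$\mathbf P\{\exists\mathbf i:\ p_{\mathbf i}<\theta\delta q_{\mathbf i}\}\le\theta\delta\sum_{\mathbf i}\mathbf E\,q_{\mathbf i}\le\theta\delta.$$

By Lemma 1 and Markov's inequality, with probability at least $1-(1-\theta)\delta$,

$$q_{\mathbf i}\ge[(1-\theta)\delta]^{1/r}\gamma^{a_{\mathbf i}}P_S(\mathbf i)\qquad\forall\mathbf i.$$

Because $\theta\delta[(1-\theta)\delta]^{1/r}\gamma^a=\Delta_\theta(a,\delta)$, these two statements imply (3).

Now take $p_{\mathbf i}=\inf_\sigma p(\mathbf i,\sigma)/P_{\mathcal M(\mathbf Z_{\mathbf i})}(\sigma)$, where the infimum runs over messages of positive prior. It has the required property by (1) and a union bound over $\sigma$. The theorem follows from (2) and (3). □

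If all degrees are zero, then $\Delta_\theta(0,\delta)\to\delta$ as $\theta\to1$. By (2), failure of the bound is a strict inequality on $p(\mathbf i,\sigma)$, so Fatou's lemma lets us pass to the limit. We thus recover Theorem 1 of Laviolette et al. (2010) with no loss.

For positive degrees we optimize $\theta$. For an integer $a\ge1$, the function

$$G_a(\lambda)=e^{-\lambda}(e\lambda/a)^a$$

decreases from $1$ to $0$ on $[a,\infty)$. Let $\Lambda_a$ be its inverse. Then

$$\Lambda_a(\delta)\le a+\sqrt{2a\ln(1/\delta)}+\ln(1/\delta).\tag{4}$$

Indeed, $\Lambda_a(\delta)=a(1+x)$, where $x\ge0$ solves $x-\ln(1+x)=y$ for $y=\ln(1/\delta)/a$. The inequality $1+\sqrt{2y}+y\le e^{\sqrt{2y}}$ shows that $x\le\sqrt{2y}+y$.

**Corollary 1** *Suppose that all weights have degree at most $a\ge1$. With probability at least $1-\delta$, every description satisfies*

$$R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\le\overline{\mathrm{Bin}}\Big(k,\,m-|\mathbf i|,\,P_S(\mathbf i)P_{\mathcal M(\mathbf Z_{\mathbf i})}(\sigma)\,e^{-\Lambda_a(\delta/2)}\Big).\tag{5}$$

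*In particular, every description with $k=0$ and $|\mathbf i|<m$ satisfies*

$$R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\le\frac1{m-|\mathbf i|}\left[\ln\frac1{P_S(\mathbf i)P_{\mathcal M(\mathbf Z_{\mathbf i})}(\sigma)}+a+\sqrt{2a\ln\frac2\delta}+\ln\frac2\delta\right].$$

*Proof* Put $\lambda=\Lambda_a(\delta/2)>a$ and $\theta=1-a/\lambda$, so that $(\delta/2)(1-\theta)^a=e^{-\theta\lambda}$. Since $\theta^\theta(1-\theta)^{1-\theta}\ge1/2$, we get $\Delta_\theta(a,\delta)\ge e^{-\lambda}$, which gives (5). For the second claim, use (4) and $\overline{\mathrm{Bin}}(0,n,\tau)=1-\tau^{1/n}\le\ln(1/\tau)/n$. □

The bound in the introduction is the case where there is a single message and $w_{\mathbf i}$ is the indicator that $|\mathbf i|=d$ and $\mathbf z_{\mathbf i}$ passes the test.

## 3 Dominating a self-normalized prior

The proof of Lemma 1 has three steps. We first control a compression set *drawn* from the prior. We then show that an *arbitrary* way of choosing the compression set can be imitated by drawing from other weights. Finally, a minimax argument produces the functions $q_{\mathbf i}$.

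### 3.1 A compression set drawn from the prior

**Definition 2** A *monotone prior* assigns to each $K\subseteq[m]$ and each description with $\mathbf i\subseteq K$ a function $\pi_K(\mathbf i,\sigma)\ge0$ of $\mathbf z_K$, such that

$$\sum_{\mathbf i\subseteq K,\ \sigma}\pi_K(\mathbf i,\sigma)\le1\qquad\text{and}\qquad\pi_{[m]}(\mathbf i,\sigma)\le\pi_K(\mathbf i,\sigma).$$

We set $\pi_K(\mathbf i,\sigma)=0$ for $\sigma\notin\mathcal M(\mathbf z_{\mathbf i})$. A self-normalized prior is monotone: to define $\pi_K$, normalize the weights over the subsets of $K$.

The next lemma combines the subsampling idea of Bousquet et al. (2020) with the generalized Hölder inequality of Finner (1992). That inequality states the following. Let the variables $X_j$ be independent, let $F_J\ge0$ be a function of $(X_j)_{j\in J}$, and let $\alpha_J>0$ satisfy $\sum_{J\ni j}\alpha_J=1$ for every $j$. Then

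$$\mathbf E\prod_JF_J^{\alpha_J}\le\prod_J(\mathbf EF_J)^{\alpha_J}.$$

**Lemma 2** *Let $\pi$ be a monotone prior, and let $L_{\mathbf i,\sigma}(S)\ge0$ satisfy $\mathbf E[L_{\mathbf i,\sigma}\mid\mathbf Z_{\mathbf i}]\le1$. For every $\theta\in(0,1)$,*

$$\mathbf E\sum_{\mathbf i,\sigma}(1-\theta)^{|\mathbf i|}\,\pi_{[m]}(\mathbf i,\sigma)\,L_{\mathbf i,\sigma}^\theta\le1.$$

*Proof* Let $K$ contain each index independently with probability $1-\theta$, independently of $S$. Let $\beta_{\mathbf i}$ be the law of $K\setminus\mathbf i$. Averaging the first condition of Definition 2 gives

$$\sum_{\mathbf i,\sigma}(1-\theta)^{|\mathbf i|}\sum_{J\subseteq\bar{\mathbf i}}\beta_{\mathbf i}(J)\,\mathbf E\,\pi_{\mathbf i\cup J}(\mathbf i,\sigma)\le1.\tag{6}$$

Fix $\mathbf i$, $\sigma$ and $\mathbf z_{\mathbf i}$, and let $\mathbf E'$ be the expectation over $\mathbf Z_{\bar{\mathbf i}}$. Write $F=\pi_{[m]}(\mathbf i,\sigma)$ and $F_J=\pi_{\mathbf i\cup J}(\mathbf i,\sigma)$. Monotonicity gives $F\le\prod_JF_J^{\beta_{\mathbf i}(J)}$. The exponents $\alpha_J=\beta_{\mathbf i}(J)/(1-\theta)$ satisfy Finner's condition on $\bar{\mathbf i}$. Hence

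$$\mathbf E'[FL_{\mathbf i,\sigma}^\theta]\le\big(\mathbf E'F^{1/(1-\theta)}\big)^{1-\theta}\le\prod_J(\mathbf E'F_J)^{\beta_{\mathbf i}(J)}\le\sum_J\beta_{\mathbf i}(J)\,\mathbf E'F_J,$$

by Hölder's inequality, Finner's inequality and the arithmetic-geometric mean inequality, in this order. Integrate over $\mathbf z_{\mathbf i}$ and apply (6). □

### 3.2 A compression set chosen arbitrarily

Assume for now that $D$ has finite support, and discard the examples of probability zero. Write $P=D^m$.

A *trace* is a pair $t=(\mathbf i,\mathbf z_{\mathbf i})$, and $\mathcal T$ is the finite set of all traces. We put $|t|=|\mathbf i|$ and $\mu(t)=\mathbf P\{\mathbf Z_{\mathbf i}=\mathbf z_{\mathbf i}\}$, and we write $t\subset S$ if $S$ agrees with $\mathbf z_{\mathbf i}$ on $\mathbf i$. A *selection* is a probability distribution $Q$ on the pairs $(S,t)$ with $t\subset S$. Its marginals on samples and on traces are $Q_1$ and $Q_2$.

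For $x\in\mathbb R^{\mathcal T}$, $t\subset S$, and a distribution $\nu$ on $\mathcal T$, let

$$\pi^x_S(t)=\frac{e^{x_t}}{\sum_{t'\subset S}e^{x_{t'}}},\qquad h(\nu)=\sum_t\nu(t)\ln\frac{\gamma^{|t|}\mu(t)}{\nu(t)}.$$

The function $h$ is continuous on the simplex.

**Lemma 3** *For every selection $Q$ and every $x\in\mathbb R^{\mathcal T}$,*

$$r\left[\mathbf E_Q\ln\pi^x_S(t)+h(Q_2)\right]\le\mathrm{KL}(Q_1\|P).\tag{7}$$

*Proof* Suppose first that $Q(S,t)=Q_1(S)\pi^x_S(t)$. Let $\rho=Q_1/P$ and

$$L_t(S)=\frac{\rho(S)\,\pi^x_S(t)\,\mu(t)}{Q_2(t)},$$

with $L_t=0$ if $Q_2(t)=0$. When $Q_2(t)>0$, the conditional mean of $L_t$ under $P$ given $t\subset S$ equals $\sum_SQ(S,t)/Q_2(t)=1$. The prior $\pi^x$ is self-normalized, hence monotone. Lemma 2 therefore gives

$$\mathbf E_Q\left[(1-\theta)^{|t|}L_t(S)^\theta/\rho(S)\right]\le1.$$

By Jensen's inequality, the logarithm of the integrand has nonpositive mean. That mean is

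$$\theta\left[\mathbf E_Q\ln\pi^x_S(t)+h(Q_2)\right]-(1-\theta)\,\mathrm{KL}(Q_1\|P),$$

so (7) holds in this case.

Now let $Q$ be arbitrary. Both sides of (7) depend on $Q$ only through its marginals, because

$$\ell(x):=\mathbf E_Q\ln\pi^x_S(t)=\langle Q_2,x\rangle-\sum_SQ_1(S)\ln\sum_{t\subset S}e^{x_t}.$$

We look for weights that nearly reproduce these marginals. This is a matrix scaling problem in the sense of Sinkhorn (1964) and Csiszár (1975), and we solve it by regularization.

Let $Q^x(S,t)=Q_1(S)\pi^x_S(t)$. Then $\nabla\ell(x)=Q_2-Q^x_2$. Since $\ell\le0$, the supremum $\ell^*=\sup_x\ell(x)$ is finite, and for each $\epsilon>0$ the function $\ell(x)-\frac\epsilon2\|x\|^2$ has a maximizer $x^\epsilon$. For every $x$,

$$\ell^*\ge\ell(x^\epsilon)\ge\ell(x^\epsilon)-\tfrac\epsilon2\|x^\epsilon\|^2\ge\ell(x)-\tfrac\epsilon2\|x\|^2.$$

Hence $\ell(x^\epsilon)\to\ell^*$ and $\epsilon\|x^\epsilon\|^2\to0$ as $\epsilon\to0$.

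The first-order condition reads $Q_2-Q_2^{x^\epsilon}=\epsilon x^\epsilon$. It follows that $Q_2^{x^\epsilon}\to Q_2$ and that

$$\mathbf E_{Q^{x^\epsilon}}\ln\pi_S^{x^\epsilon}(t)=\ell(x^\epsilon)-\langle Q_2-Q_2^{x^\epsilon},x^\epsilon\rangle=\ell(x^\epsilon)-\epsilon\|x^\epsilon\|^2\longrightarrow\ell^*.$$

The first case applies to the selection $Q^{x^\epsilon}$, whose first marginal is $Q_1$. Letting $\epsilon\to0$ gives $r[\ell^*+h(Q_2)]\le\mathrm{KL}(Q_1\|P)$. Since $\ell(x)\le\ell^*$, this proves (7). □

### 3.3 Proof of Lemma 1

Assume first that $D$ has finite support, that all weights are positive, and that $a_{\mathbf i}=|\mathbf i|$. With $x_t=\ln w_{\mathbf i}(\mathbf z_{\mathbf i})$ we have $\pi_S^x(t)=P_S(\mathbf i)$. For a strictly positive distribution $\nu$ on $\mathcal T$ and a selection $Q$, define

$$\Phi(\nu,Q)=r\,\mathbf E_Q\ln\frac{\gamma^{|t|}\pi_S^x(t)\mu(t)}{\nu(t)}-\mathrm{KL}(Q_1\|P).$$

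To maximize over $Q$, choose the best trace in each sample and apply the Gibbs variational formula $\max_{Q_1}[\mathbf E_{Q_1}g-\mathrm{KL}(Q_1\|P)]=\ln\mathbf E_Pe^g$. This gives

$$\max_Q\Phi(\nu,Q)=\ln\mathbf E\max_{t\subset S}\left(\frac{\gamma^{|t|}\pi_S^x(t)\mu(t)}{\nu(t)}\right)^r.\tag{8}$$

For fixed $Q$, the infimum over $\nu$ is approached as $\nu\to Q_2$. By Lemma 3,

$$\inf_\nu\Phi(\nu,Q)=r\left[\mathbf E_Q\ln\pi_S^x(t)+h(Q_2)\right]-\mathrm{KL}(Q_1\|P)\le0.$$

The function $\Phi$ is continuous, convex in $\nu$ and concave in $Q$. Both domains are convex, and the set of selections is compact. Under these conditions, the minimax theorem of Sion (1958) gives $\inf_\nu\max_Q\Phi=\max_Q\inf_\nu\Phi\le0$.

The infimum is attained, because (8) is continuous in $\nu$ and tends to infinity when some $\nu(t)\to0$. For a minimizer $\nu$, the functions $q_{\mathbf i}(\mathbf z_{\mathbf i})=\nu(t)/\mu(t)$ have both required properties. Appendix A removes the assumptions of finite support and positivity.

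It remains to treat general degrees. Apply the case just proved to the weights $u_{\mathbf j}=\sum_{\mathbf i}w_{\mathbf i,\mathbf j}$, whose total is again $W$. We obtain functions $q'_{\mathbf j}$ with $\sum_{\mathbf j}\mathbf Eq'_{\mathbf j}\le1$ and a variable $M$ with $\mathbf EM^r\le1$ such that, almost surely,

$$\gamma^{|\mathbf j|}u_{\mathbf j}/W\le Mq'_{\mathbf j}\qquad\forall\mathbf j.$$

Set $q_{\mathbf i}=\sum_{\mathbf j}q'_{\mathbf j}w_{\mathbf i,\mathbf j}/u_{\mathbf j}$. This is a function of $\mathbf z_{\mathbf i}$, and $\sum_{\mathbf i}q_{\mathbf i}\le\sum_{\mathbf j}q'_{\mathbf j}$. Multiplying the last display by $w_{\mathbf i,\mathbf j}/u_{\mathbf j}$ and summing over $\mathbf j$ gives $\gamma^{a_{\mathbf i}}P_S(\mathbf i)\le Mq_{\mathbf i}$. □

## 4 A risk bound for monotone priors

Some useful priors are monotone without being self-normalized. An example is the prior that gives mass $1/N$ to each of the $N$ best descriptions according to a fixed score, with ties broken in a fixed order. Lemma 2 alone gives a bound for such priors.

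**Theorem 2** *Fix a monotone prior $\pi$, an integer $d\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every description with $|\mathbf i|\le d$ and $\pi_{[m]}(\mathbf i,\sigma)\ge\eta$ satisfies*

$$R(\mathcal R(\sigma,\mathbf Z_{\mathbf i}))\le\overline{\mathrm{Bin}}\big(k,\,m-|\mathbf i|,\,e^{-\Lambda_d(\eta\delta)}\big).$$

*Proof* Take $\lambda=\Lambda_d(\eta\delta)$, $\theta=1-d/\lambda$ and $L_{\mathbf i,\sigma}=e^\lambda\,\mathbb 1\{p(\mathbf i,\sigma)<e^{-\lambda}\}$. Lemma 2 applies by (1). If the bound fails, the sum in that lemma is at least $\eta(1-\theta)^de^{\theta\lambda}=\eta/G_d(\lambda)=1/\delta$. Markov's inequality completes the proof. □

For $\eta=1$ and $k=0$, this is the large-$m$ form of the bound of Berger (2025, Theorem 2) for stable algorithms.

For a prior mass $\eta=1/N$, with $d$ and $\delta$ fixed, the exponent in Theorem 2 is $\ln N+d\ln\ln N+O(1)$. The corresponding exponent in Corollary 1 is $\ln N+O(1)$. Section 7 shows that this difference is unavoidable.

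## 5 Adapting the bounds to the set covering machine

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) builds a conjunction of data-dependent balls. A ball is given by a pair $(c,b)$ of distinct indices with $y_b=1$. Its center is $\mathbf x_c$, and its radius is the distance to the border point $\mathbf x_b$. It outputs $y_c\in\{0,1\}$ inside and $1-y_c$ outside. We take it closed if $y_c=1$ and open otherwise, so that the border point is classified correctly. The compression set $\mathbf i$ of a conjunction collects its centers and border points.

### 5.1 Counting the balls that are present

Fix any test on pairs of examples. It might require, for instance, a negative center and a small radius. Let $N$ be the number of balls $(c,b)$ in the training set for which $(\mathbf Z_c,\mathbf Z_b)$ passes the test. Let $\zeta(s)=6\pi^{-2}(s+1)^{-2}$.

**Corollary 2** *With probability at least $1-\delta$, for all $s\ge1$, every conjunction $f$ of $s$ of these $N$ balls satisfies*

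$$R(f)\le\overline{\mathrm{Bin}}\left(k,\,m-|\mathbf i|,\,\binom Ns^{-1}e^{-\Lambda_{2s}(\zeta(s)\delta/2)}\right).$$

*Proof* Fix $s$. Let $\mathcal M(\mathbf z_{\mathbf i})$ consist of the sets of $s$ accepted balls whose centers and border points occupy exactly the positions of $\mathbf z_{\mathbf i}$. Use the uniform prior on messages and the weights $w_{\mathbf i}=|\mathcal M(\mathbf z_{\mathbf i})|$. These weights vanish for $|\mathbf i|>2s$, and $W(S)=\binom Ns$. Thus $P_S(\mathbf i)P_{\mathcal M(\mathbf Z_{\mathbf i})}(\sigma)=\binom Ns^{-1}$. Apply (5) with $\zeta(s)\delta$ in place of $\delta$, and take a union bound over $s$. □

For a consistent conjunction with $s\le m/4$, we obtain

$$R(f)=O\left(\frac{s\ln(eN/s)+\ln(1/\delta)}m\right).$$

This is the rate of the Occam's razor bound for $N$ features fixed in advance, although both the features and their number come from the training set.

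As a numerical illustration, take $m=10^6$, $N=2000$, $s=20$, $|\mathbf i|=40$, $k=0$ and $\delta=0.05$. Then $\ln\binom Ns<110$ and $\Lambda_{40}(\zeta(20)\delta/2)<76$, so $R(f)<1.9\cdot10^{-4}$. Since $\ln\binom m{40}>442$, Corollary 2 of Laviolette et al. (2010) gives a value above $4.4\cdot10^{-4}$.

### 5.2 Coding border points by their rank

A saving is also available without any test. When several positive examples give the same radius, take the one of smallest index as the border point.

**Corollary 3** *Fix integers $1\le s\le m$ and $v\ge0$, and $\delta\in(0,1)$. Let $\eta=\binom ms^{-1}(v+1)^{-s}$. With probability at least $1-\delta$, every conjunction $f$ of $s$ balls with distinct centers, each of which misclassifies at most $v$ positive training examples, satisfies*

$$R(f)\le\overline{\mathrm{Bin}}\big(k,\,m-|\mathbf i|,\,e^{-\Lambda_{2s}(\eta\delta)}\big).$$

*Proof* For a center $c\in K$, list the positive examples of $K\setminus\{c\}$ by increasing distance to $\mathbf x_c$ if $y_c=0$, and by decreasing distance if $y_c=1$. Break ties by index. Let $\pi_K$ give mass $\eta$ to each conjunction of $s$ balls with distinct centers in $K$ whose border points all have rank at most $v+1$ in their lists.

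There are at most $1/\eta$ such conjunctions. Deleting examples cannot increase a rank, so $\pi$ is monotone. In the full sample, the examples that precede a border point are exactly the positive examples that its ball misclassifies. Theorem 2 now gives the result. □

For fixed $s$, $v$ and $\delta$, the exponent is $s\ln m+O(\ln\ln m)$. Coding $2s$ distinct examples by their indices costs $2s\ln m-O(1)$, so the leading term is halved. Unlike the radius code of Laviolette et al. (2010), this requires no margin and no distance scale.

## 6 A PAC-Bayes risk bound

Inequality (3) holds for any test that is valid given the compression set. We can therefore also extend the PAC-Bayes bound of Laviolette and Marchand (2007), in the single compression set form used by Laviolette et al. (2010, Theorem 2).

Let messages lie in any measurable space, with probability measures $P_{\mathcal M(\mathbf z_{\mathbf i})}$ as priors. For a posterior $Q$ on $\mathcal M(\mathbf Z_{\mathbf i})$, let $R_{\mathbf i}(Q)$ be the $Q$-average risk of $\mathcal R(\sigma,\mathbf Z_{\mathbf i})$, and let $\hat R_{\mathbf i}(Q)$ be its $Q$-average error rate on $\mathbf Z_{\bar{\mathbf i}}$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

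**Theorem 3** *For any weight system with degrees at most $(a_{\mathbf i})$ and any $\theta\in(0,1)$, with probability at least $1-\delta$, all $\mathbf i\ne[m]$ and all $Q$ satisfy*

$$\mathrm{kl}\big(\hat R_{\mathbf i}(Q)\,\|\,R_{\mathbf i}(Q)\big)\le\frac1{m-|\mathbf i|}\left[\mathrm{KL}(Q\|P_{\mathcal M(\mathbf Z_{\mathbf i})})+\ln\frac{m+1}{P_S(\mathbf i)\Delta_\theta(a_{\mathbf i},\delta)}\right].$$

*Proof* We follow the standard argument (Langford 2005). Let $n=m-|\mathbf i|$, and let $Y_{\mathbf i}$ be the prior average over $\sigma$ of $\exp\big(n\,\mathrm{kl}(k/n\,\|\,R(\mathcal R(\sigma,\mathbf Z_{\mathbf i})))\big)$. Then

$$\mathbf E[Y_{\mathbf i}\mid\mathbf Z_{\mathbf i}]\le\sum_{j=0}^n\binom nj(j/n)^j(1-j/n)^{n-j}\le m+1.$$

By Markov's inequality, (3) applies to $p_{\mathbf i}=(m+1)/Y_{\mathbf i}$. The convexity of $\mathrm{kl}$ and the Gibbs variational formula give $n\,\mathrm{kl}(\hat R_{\mathbf i}(Q)\|R_{\mathbf i}(Q))\le\mathrm{KL}(Q\|P_{\mathcal M(\mathbf Z_{\mathbf i})})+\ln Y_{\mathbf i}$, and the claim follows. □

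## 7 Analysis and discussion

### 7.1 Optimality of the risk bounds

**Theorem 4** *Let $\delta\in(0,1/2)$ and $\lambda>0$.*

*(i) Fix $a\ge1$. Suppose that (5), with $\lambda$ in place of $\Lambda_a(\delta/2)$, holds with probability at least $1-\delta$ for all $m$, $D$, $\mathcal R$ and all weights of degree at most $a$. Then*

$$\mathbf P\{\mathrm{Poisson}(\lambda)\le a\}\le\delta.$$

*Consequently, $\lambda>a$ and $G_a(\lambda)\le e\sqrt a\,\delta$.*

*(ii) Fix integers $d,N\ge1$ with $2e\sqrt d\,\delta<N$. Suppose that Theorem 2, with $\eta=1/N$ and $\lambda$ in place of $\Lambda_d(\delta/N)$, holds for all $m$, $D$, $\mathcal R$ and all monotone priors. Then*

$$\lambda\ge\Lambda_d(2e\sqrt d\,\delta/N).$$

*Proof* In both parts $\mathbf x$ is uniform on $[0,1]$, the label is always $1$, and there is a single message. Fix $\lambda'>\lambda$ and take $m$ large. We use the bound $j!\le e\sqrt j\,(j/e)^j$, which gives

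$$e^{-u}u^j/j!\ge G_j(u)/(e\sqrt j).\tag{9}$$

(i) Let $A=[0,\lambda'/m]$. The reconstructed classifier outputs $0$ exactly on the points of $A$ outside its compression set, so its risk is $\lambda'/m$. For $B>0$, let $w_{\mathbf i}=B^{|\mathbf i|}$ if $|\mathbf i|\le a$ and all points of $\mathbf z_{\mathbf i}$ lie in $A$. Otherwise let $w_{\mathbf i}=0$.

Suppose that $j\le a$ training points fall in $A$, and let $\mathbf i$ be their index set. Then $k=0$ and $W(S)=(1+B)^j$, so

$$P_S(\mathbf i)\ge\left(\frac B{1+B}\right)^a,\qquad p(\mathbf i,\sigma)\le\left(1-\frac{\lambda'}m\right)^{m-a}.$$

For $B$ and $m$ large enough, $p(\mathbf i,\sigma)<P_S(\mathbf i)e^{-\lambda}$, and the bound fails by (2). Hence $\mathrm{Bin}(a,m,\lambda'/m)\le\delta$. Letting $m\to\infty$ and then $\lambda'\downarrow\lambda$ proves the first claim.

A Poisson variable with integer mean $a$ has median $a$. Since $\delta<1/2$, it follows that $\lambda>a$. The last claim follows from (9).

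(ii) Take $N$ disjoint intervals of length $\lambda'/m$. Given $d$ points from one interval, the reconstructed classifier outputs $0$ exactly on the other points of that interval. For each interval containing at least $d$ examples of $K$, let $\pi_K$ give mass $1/N$ to the set of the $d$ smallest of their indices. This prior is monotone.

If some interval contains exactly $d$ training points, their description has $p(\mathbf i,\sigma)=(1-\lambda'/m)^{m-d}<e^{-\lambda}$, and the bound fails. As $m\to\infty$, the $N$ counts converge to independent Poisson variables. Writing $\beta=e^{-\lambda'}\lambda'^d/d!$, we obtain $1-(1-\beta)^N\le\delta$. Therefore

$$N\beta\le-\ln(1-\delta)\le2\delta.$$

Let $\lambda'\downarrow\max(\lambda,d)$ and apply (9). This gives $G_d(\max(\lambda,d))\le2e\sqrt d\,\delta/N<1$. Since $G_d(d)=1$, we have $\lambda>d$, and the claim follows. □

Corollary 1 and Theorem 2 are thus optimal up to factors $2e\sqrt a$ and $2e\sqrt d$ in the confidence parameter. For fixed $\delta<1/2$, part (i), the central limit theorem and (4) show that the smallest valid exponent in (5) is $a+\Theta(\sqrt a)$. Part (ii) shows that Theorem 1 cannot be derived from monotonicity alone.

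### 7.2 Comparison with data-independent priors

No data-independent prior $P_{\mathcal I}$ can reproduce the saving. Consider a learner that selects $d$ examples and treats all positions symmetrically. Its index set is uniformly distributed, so $P_{\mathcal I}(\mathbf i)\le10/\binom md$ with probability at least $0.9$.

For consistent classifiers with $d\le m/2$ and fixed $\delta$, the earlier theorem then gives a bound of order at least $d\ln(m/d)/m$. On any sample where the description of the chosen classifier has self-normalized mass $e^{-O(d)}$, Corollary 1 gives $O(d/m)$. The ratio between the two is unbounded.

If a test accepts nearly all compression sets, nothing is saved and the additional $d+O(\sqrt d)$ nats are lost. Using both bounds with $\delta/2$ each limits this loss to $\ln2$ nats.

### 7.3 Why the normalizer cannot simply be estimated

The union bound does hold for the weights $w_{\mathbf i}/\mathbf EW$, so one might try to bound $\mathbf EW$ in terms of $W(S)$. This fails even for indicator weights. Start from any test on $d$-sets, and also accept every set that meets a fixed region of probability $1/m$. With probability $(1-1/m)^m\ge1/4$ (for $m\ge2$), the observed count is unchanged. Yet $\mathbf EW\ge\binom md/m$. Lemma 1 avoids this obstacle because it rescales each compression set separately.

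## 8 Conclusion and future work

The prior on compression sets may be any self-normalized function of their content. The binomial tail inversion and the uniformity over descriptions are both preserved, and the optimal cost is one nat per example to first order.

Three questions remain. First, we do not know whether the Poisson condition of Theorem 4(i) is also sufficient, which would remove the remaining factor of order $\sqrt a$ in $\delta$. Second, $W(S)$ may be expensive to compute for general weights, although any upper bound on it can be used and Corollary 2 needs only $O(m^2)$ evaluations of the test. Third, we have run no experiments, and it remains to be seen which weights best guide learning by bound minimization on natural data.

## Appendix A: Proof of Lemma 1 for arbitrary distributions

We treat $a_{\mathbf i}=|\mathbf i|$, which suffices by Sect. 3.3. The finitely many weights are measurable with respect to products of a single countably generated $\sigma$-algebra on examples. Let $(\mathcal G_n)$ be an increasing sequence of finite $\sigma$-algebras that generates it. With $\varphi(u)=u/(1+u)$, put

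$$w^n_{\mathbf i}=\frac1n+\varphi^{-1}\Big(\mathbf E\big[\varphi(w_{\mathbf i})\mid\mathcal G_n^{\otimes\mathbf i}\big]\Big).$$

These weights are positive and finite on cells of positive probability. They converge almost surely to $w_{\mathbf i}$ by martingale convergence.

Let $c^n_{\mathbf i}=\gamma^{|\mathbf i|}w^n_{\mathbf i}/\sum_{\mathbf j}w^n_{\mathbf j}$. Then $\liminf_nc^n_{\mathbf i}\ge\gamma^{|\mathbf i|}P_S(\mathbf i)$ almost surely, including when $W(S)=0$. Regard the cells of $\mathcal G_n$ as examples. The finite case gives positive functions $q^n_{\mathbf i}(\mathbf z_{\mathbf i})$ with

$$\sum_{\mathbf i}\mathbf Eq^n_{\mathbf i}=1,\qquad\mathbf E\max_{\mathbf i}(c^n_{\mathbf i}/q^n_{\mathbf i})^r\le1.$$

By the theorem of Komlós (1967), a sequence bounded in $L^1$ of a finite measure has a subsequence whose arithmetic means converge almost everywhere. Apply it to $(q^n)$ on the disjoint union over $\mathbf i$ of the spaces $(\mathcal X\times\mathcal Y)^{\mathbf i}$, each with its product measure. Relabel the subsequence and call the limit $q$. Fatou's lemma gives $\sum_{\mathbf i}\mathbf Eq_{\mathbf i}\le1$.

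Fix $l$ and let $\underline c^{\,l}_{\mathbf i}=\inf_{n\ge l}c^n_{\mathbf i}$. The functional

$$g\mapsto\mathbf E\max_{\mathbf i}(\underline c^{\,l}_{\mathbf i}/g_{\mathbf i})^r$$

is convex and is at most $1$ at every $q^n$ with $n\ge l$. It is therefore at most $1$ at the mean of $q^l,\dots,q^n$. These means converge to $q$ almost everywhere, so Fatou's lemma gives $\mathbf E\max_{\mathbf i}(\underline c^{\,l}_{\mathbf i}/q_{\mathbf i})^r\le1$. Monotone convergence as $l\to\infty$ completes the proof. □
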